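# The convergence region of a viscosity method for multiple-set split equality problems of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far the relaxation conditions in the parallel viscosity algorithm of Wang and Fang can be weakened. For given linear operators, constant weights and a constant stepsize in the usual Landweber range, we determine, up to its boundary, the region where the algorithm converges for all consistent demicontractive problems with the demiclosedness property. Inside the region the convergence is strong, and outside it we construct unbounded iterates. We then show that the exact convergence condition is not semialgebraic, nor definable in any o-minimal structure, even when all spaces are the real line. For rational matrices, deciding it is coNP-hard.

**Keywords:** Split equality problem, demicontractive mapping, over-relaxation, strong convergence, semialgebraic set.

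**2020 MSC:** 47H09, 47J25, 65K10, 68Q17.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split feasibility problem of Censor and Elfving [3] asks for a point of one closed convex set whose image under a linear operator lies in another. One of its extensions is the multiple-set split equality common fixed-point problem (MSECFP), studied by Zhao and Wang [18]. Given $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$, one has to

$$\text{find } x^*\in\bigcap_{i=1}^pF(U_i),\quad y^*\in\bigcap_{j=1}^qF(T_j)\quad\text{with}\quad Ax^*=By^*. \tag{1.1}$$

In 2013, Moudafi and Al-Shemas [11] treated the case $p=q=1$, for firmly quasi-nonexpansive mappings, by the iteration

$$x_{k+1}=U\big(x_k-\gamma_kA^*(Ax_k-By_k)\big),\qquad y_{k+1}=T\big(y_k+\gamma_kB^*(Ax_k-By_k)\big).$$

In 2016, Zhao and Wang [19] added averaging and viscosity terms and obtained strong convergence for quasi-nonexpansive mappings.

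In 2017, Wang and Fang [16] passed to $\tau_i$-demicontractive $U_i$ and $\theta_j$-demicontractive $T_j$, using the averages $\alpha^0I+\sum\alpha^iU_i$ and $\beta^0I+\sum\beta^jT_j$ (Algorithm 3.1 below). Their conditions $\alpha^0>\max\tau_i$ and $\beta^0>\max\theta_j$ force the *effective relaxation parameters*

$$\lambda=\sum_{i=1}^p\frac{2\alpha^i}{1-\tau_i},\qquad \mu=\sum_{j=1}^q\frac{2\beta^j}{1-\theta_j} \tag{1.2}$$

to be less than $2$. Both averages are then quasi-nonexpansive.

Recently, Cegielski [1] and Cegielski, Reich and Zalas [2] went beyond the bound $2$ for compositions of two relaxed cutters whose parameters have product less than $4$. When one parameter exceeds $2$, this theory only makes the composition demicontractive, so that a further under-relaxation is needed. Algorithm 3.1 has no such step. Sulaver [14] found sharp conditions for split viscosity iterations with vanishing parameters, under the classical upper bounds.

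These works leave open for which $(\lambda,\mu)$ the algorithm itself converges, once $A$, $B$ and a constant stepsize $\gamma$ with $\gamma\|AA^*+BB^*\|<2$ are given. We prove the following.

1. There is a set $\mathcal R$ such that the algorithm always converges in its interior and can diverge at every point outside it (Theorems 3.3 and 3.4).
2. On the real line, let $A^2+B^2=1$, $0<B<1$, $1<\gamma<2$ and $0<\mu<\gamma$. Convergence can fail whenever $\lambda>\gamma/(\gamma-1)$. It is guaranteed for every $\lambda<\gamma/(\gamma-1)$ if and only if
$$B=\frac{2\sqrt{\gamma-1}}{\gamma}\sin\frac{\pi}{2N}\quad\text{for an odd integer }N\ge3.$$
Hence no finite system of polynomial, exponential or logarithmic inequalities is necessary and sufficient for convergence (Theorem 3.6 and Corollary 3.7).
3. For rational matrices, no necessary and sufficient condition can be checked in polynomial time unless P = NP (Theorem 3.8).

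The closest precedent for item 2 is the work of Kozyakin [6, 7], who proved that the stability of arbitrary pairs of matrices has no semialgebraic or o-minimal criterion. The use of resonant angles, and the cosine quotient in (3.10), come from his example of a projection and a rotation. Tsitsiklis and Blondel [15] proved hardness results for the growth of general matrix products. These theorems do not apply directly here, because our only freedom is one self-adjoint operator and two numbers.

We also use three standard ideas from stability theory: replacing a nonlinearity by varying linear operators [9], taking suprema over products to obtain a Lyapunov function [12], and interpolating a nonlinearity along a prescribed orbit (see, e.g., [13]).

## 2. Preliminaries

We write $F(T)$ for the fixed point set of $T$ and $\Gamma$ for the solution set of (1.1). On the Hilbert space $H=H_1\times H_2$, put $G(x,y)=Ax-By$. The stepsize always satisfies

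$$\gamma>0,\qquad\gamma\|G\|^2<2 .$$

Since $\|G\|^2\le\|A\|^2+\|B\|^2$, this covers every constant stepsize allowed in [16]. The operator $M=I-\gamma G^*G$ is self-adjoint and $\|M\|\le1$. The seminorm $g(z)=\|(I-M^2)^{1/2}z\|$ satisfies

$$g(z)^2=\|z\|^2-\|Mz\|^2\ge\gamma(2-\gamma\|G\|^2)\|Gz\|^2,\qquad g(Mz)\le g(z)\le\|z\|. \tag{2.1}$$

**Definition 2.1.** Let $\tau<1$. A mapping $U$ with $F(U)\ne\emptyset$ is *$\tau$-demicontractive* if $\|Uu-x^*\|^2\le\|u-x^*\|^2+\tau\|u-Uu\|^2$ for all $u$ and all $x^*\in F(U)$. Equivalently,

$$2\langle u-x^*,u-Uu\rangle\ge(1-\tau)\|u-Uu\|^2. \tag{2.2}$$

The mapping $I-U$ is *demiclosed at the origin* if $u_k\rightharpoonup u$ and $u_k-Uu_k\to0$ imply $Uu=u$.

Demicontractive mappings have closed convex fixed point sets [8, Proposition 2.1], so $\Gamma$ is closed and convex.

**Definition 2.2.** For $\lambda,\mu>0$, let $\mathcal D(\lambda,\mu)$ consist of the operators

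$$D=\operatorname{diag}\Big(I-\frac\lambda2(I-K),\ I-\frac\mu2(I-K')\Big),$$

where $K$ and $K'$ are linear operators of norm at most $1$ on $H_1$ and $H_2$. A *chain* is a product

$$W=MD_nM\cdots D_1M,\qquad n\ge0,\quad D_1,\dots,D_n\in\mathcal D(\lambda,\mu).$$

The set $\mathcal R=\mathcal R(A,B,\gamma)$ consists of the pairs $(\lambda,\mu)$ for which every chain has norm at most $1$.

*Remark 2.3.* The following facts come directly from the definition.

(a) The set $\mathcal D(\lambda,\mu)$ increases with each parameter, and $\mathcal D(\kappa\lambda,\kappa\mu)=(1-\kappa)I+\kappa\mathcal D(\lambda,\mu)$ for $\kappa>0$. The set $\mathcal R$ is closed in $(0,\infty)^2$, contains $(0,2]^2$, and is preserved when either coordinate is decreased.

(b) If $D\in\mathcal D(\lambda,\mu)$ and $e=w-Dw$, then $\|e\|^2\le\max\{\lambda,\mu\}\langle w,e\rangle$.

(c) The set $\mathcal D(\lambda,\mu)$ contains $I$ and is closed under adjoints. Thus, if $W$ is a chain, so is $(W^*W)^j$, whose norm is $\|W\|^{2j}$. Consequently $(\lambda,\mu)\in\mathcal R$ as soon as the chains are uniformly bounded.

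The next lemma is the usual estimate for a convex combination of relaxed cutters; compare [1].

**Lemma 2.4.** *Let the $U_i$ be $\tau_i$-demicontractive with a common fixed point $x^*$. Let $\alpha^i\ge0$, let $\lambda>0$ satisfy $\lambda\ge\sum_{i=1}^p2\alpha^i/(1-\tau_i)$, and put $e=\sum_{i=1}^p\alpha^i(u-U_iu)$. Then*

$$2\langle u-x^*,e\rangle\ge\sum_{i=1}^p\alpha^i(1-\tau_i)\|u-U_iu\|^2\ge\frac2\lambda\|e\|^2. \tag{2.3}$$

*Moreover, $e=\frac\lambda2(I-K)(u-x^*)$ for a linear operator $K$, depending on $u$, with $\|K\|\le1$.*

*Proof.* The two inequalities follow from (2.2) and the Cauchy–Schwarz inequality. They give $\|u-x^*-\frac2\lambda e\|\le\|u-x^*\|$. Hence some $K$ of rank at most one and norm at most one maps $u-x^*$ to $u-x^*-\frac2\lambda e$. □

**Lemma 2.5** ([5]). *Let $s_k,\eta_k\ge0$, let $a_k\in(0,1)$ with $\sum a_k=\infty$, and let $\varepsilon_k\to0$. Suppose that*

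$$s_{k+1}\le(1-a_k)s_k+a_k\delta_k,\qquad s_{k+1}\le s_k-\eta_k+\varepsilon_k,$$

*and that $\limsup_l\delta_{k_l}\le0$ along every subsequence with $\eta_{k_l}\to0$. Then $s_k\to0$.*

## 3. Main results

We first state the algorithm of [16] with a constant stepsize.

**Algorithm 3.1.** Let $(\alpha_k^i)_{i=0}^p$ and $(\beta_k^j)_{j=0}^q$ be probability vectors. Starting from any $(x_0,y_0)\in H$, compute

$$\begin{cases}u_k=x_k-\gamma A^*(Ax_k-By_k),\\ x_{k+1}=t_kf_1(x_k)+(1-t_k)\big(\alpha_k^0u_k+\sum_{i=1}^p\alpha_k^iU_iu_k\big),\\ v_k=y_k+\gamma B^*(Ax_k-By_k),\\ y_{k+1}=t_kf_2(y_k)+(1-t_k)\big(\beta_k^0v_k+\sum_{j=1}^q\beta_k^jT_jv_k\big).\end{cases} \tag{3.1}$$

We write $z_k=(x_k,y_k)$, so that $(u_k,v_k)=Mz_k$, and define $\lambda_k,\mu_k$ by (1.2). The data are called *admissible* if:

(i) each $U_i$ is $\tau_i$-demicontractive, each $T_j$ is $\theta_j$-demicontractive, and $\Gamma\neq\emptyset$;

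(ii) all $I-U_i$ and $I-T_j$ are demiclosed at the origin;

(iii) $f_1$ and $f_2$ are contractions with a constant $\rho<1$;

(iv) $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$.

With $f=(f_1,f_2)$, the contraction $P_\Gamma f$ has a unique fixed point $z^*\in\Gamma$. It is characterized by

$$\langle f(z^*)-z^*,z-z^*\rangle\le0\qquad(z\in\Gamma). \tag{3.2}$$

Fix $A,B,\gamma,\tau_i,\theta_j$ and constant weights with $\alpha^i,\beta^j>0$ for $i,j\ge1$. We call the algorithm *universally convergent* if $z_k\to z^*$ for all admissible data and all starting points. When $p=q=1$, this property depends only on $(A,B,\gamma,\lambda,\mu)$, and all pairs $\lambda,\mu>0$ occur.

If $\lambda>2$, the distance to a solution may increase even without the viscosity term. We therefore construct a substitute for the squared norm.

**Lemma 3.2.** *Let $(\lambda,\mu)\in\operatorname{int}\mathcal R$. There are $\Phi:H\to[0,\infty)$ and $c,C>0$ such that, for all $z,h\in H$ and $D\in\mathcal D(\lambda,\mu)$,*

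(a) $c\|z\|^2\le\Phi(z)\le\|z\|^2$;

(b) $\Phi(DMz)\le\Phi(z)-c\big(g(z)^2+\|Mz-DMz\|^2\big)$;

(c) $\Phi(z+h)\le\Phi(z)+2\langle z,h\rangle+Cg(z)\|h\|+\|h\|^2$.

*Proof.* Choose $\kappa\in(0,1)$ with $(\lambda/\kappa,\mu/\kappa)\in\mathcal R$, and put $\mathcal D'=\mathcal D(\lambda/\kappa,\mu/\kappa)$. Each sequence $E_1,E_2,\ldots$ in $\mathcal D'$ defines a quadratic form

$$Q(z)=(1-\kappa)\sum_{n\ge0}\kappa^n\|ME_nM\cdots E_1Mz\|^2 .$$

Let $V$ be the supremum of these forms. Separating the term $n=0$ gives

$$(1-\kappa)\|Mz\|^2\le Q(z)\le V(z)\le\|z\|^2-(1-\kappa)g(z)^2 \tag{3.3}$$

and

$$V(z)\ge(1-\kappa)\|Mz\|^2+\kappa V(EMz)\qquad(E\in\mathcal D'). \tag{3.4}$$

By (2.1), $\|z\|^2-\|M^{n+1}z\|^2\le(n+1)g(z)^2$. Taking all $E_n=I$, we obtain

$$\|z\|^2-V(z)\le g(z)^2/(1-\kappa). \tag{3.5}$$

Write $D=(1-\kappa)I+\kappa E$ with $E\in\mathcal D'$. Put $w=Mz$ and $e=w-Dw=\kappa(w-Ew)$. Every $Q$ satisfies

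$$Q(Dw)=(1-\kappa)Q(w)+\kappa Q(Ew)-\frac{1-\kappa}{\kappa}Q(e).$$

Together with (3.3) and (3.4), this gives

$$V(Dw)\le V(z)-(1-\kappa)^2\big(g(w)^2+\|Me\|^2\big).$$

Let $\nu=\max\{1,\lambda,\mu\}$. Remark 2.3(b) and the bound $\|(I-M^2)w\|\le g(w)$ give

$$\begin{aligned}\|MDw\|^2&=\|Mw\|^2-2\langle w,e\rangle+2\langle(I-M^2)w,e\rangle+\|Me\|^2\\&\le\|Mz\|^2-\nu^{-1}\|e\|^2+\nu\big(g(w)^2+\|Me\|^2\big).\end{aligned}$$

Since $\langle w,e\rangle\ge0$, we also have

$$\|Dw\|^2\le\|z\|^2-g(z)^2+\|e\|^2 .$$

Define

$$\Phi(z)=c\Big(\|z\|^2+2\nu\|Mz\|^2+\frac{2\nu^2}{(1-\kappa)^2}V(z)\Big),\qquad \frac1c=1+2\nu+\frac{2\nu^2}{(1-\kappa)^2}.$$

Then (a) is clear, and (b) is the corresponding combination of the last three estimates.

Finally, $\Phi$ is a supremum of quadratic forms lying between $0$ and $\|\cdot\|^2$. Hence $\Delta=(\|\cdot\|^2-\Phi)^{1/2}$ is an infimum of $1$-Lipschitz seminorms, and is itself $1$-Lipschitz. Thus $\Delta(z+h)^2\ge\Delta(z)^2-2\Delta(z)\|h\|$. By (3.5), $\Delta\le g/\sqrt{1-\kappa}$, and (c) follows. □

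**Theorem 3.3.** *Let the data be admissible, and let $\liminf_k\alpha_k^i>0$ and $\liminf_k\beta_k^j>0$ for $i,j\ge1$. If*

$$\big(\limsup_k\lambda_k,\ \limsup_k\mu_k\big)\in\operatorname{int}\mathcal R,$$

*then the iterates of Algorithm 3.1 converge strongly to $z^*$.*

*Proof.* Choose $(\lambda,\mu)\in\operatorname{int}\mathcal R$ with $\lambda_k\le\lambda$ and $\mu_k\le\mu$ for all large $k$. Only such $k$ are considered, and $C$ denotes constants independent of $k$.

**Step 1.** A recursive inequality.

Put $\xi_k=z_k-z^*$ and $b=f(z^*)-z^*$. Since $Mz^*=z^*$, Lemma 2.4 provides $D_k\in\mathcal D(\lambda,\mu)$ such that

$$\xi_{k+1}=\tilde\xi_k+t_kh_k,\qquad\tilde\xi_k=D_kM\xi_k,\qquad h_k=f(z_k)-z^*-\tilde\xi_k .$$

Let $s_k=\Phi(\xi_k)$ and $d_k^2=g(\xi_k)^2+\|M\xi_k-\tilde\xi_k\|^2$. By (2.1),

$$\|Gz_k\|+\|z_k-Mz_k\|+\|\xi_k-\tilde\xi_k\|+g(\tilde\xi_k)\le Cd_k. \tag{3.6}$$

Also $\|h_k\|\le C(1+\|\xi_k\|)$. Therefore

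$$\begin{aligned}\langle\tilde\xi_k,h_k\rangle&\le\langle\xi_k,f(z_k)-z_k\rangle+Cd_k(1+\|\xi_k\|)\\&\le-(1-\rho)\|\xi_k\|^2+\langle\xi_k,b\rangle+Cd_k(1+\|\xi_k\|).\end{aligned}$$

Lemma 3.2(b),(c) and Young's inequality yield

$$s_{k+1}\le s_k-\tfrac c2d_k^2-2(1-\rho)t_k\|\xi_k\|^2+2t_k\langle\xi_k,b\rangle+Ct_k^2(1+\|\xi_k\|^2).$$

Once $Ct_k\le1-\rho$, Lemma 3.2(a) gives

$$s_{k+1}\le\big(1-(1-\rho)t_k\big)s_k-\tfrac c2d_k^2+t_k\big(2\langle\xi_k,b\rangle+Ct_k\big). \tag{3.7}$$

**Step 2.** Boundedness.

By Lemma 3.2(a), $2\langle\xi_k,b\rangle\le\frac{1-\rho}2s_k+C$. Thus $s_{k+1}\le(1-\frac{1-\rho}2t_k)s_k+Ct_k$. By induction $\{s_k\}$ is bounded, and so is $\{z_k\}$.

**Step 3.** Strong convergence.

Suppose that $d_{k_l}\to0$. By the first inequality of (2.3) and the lower bounds on the weights, all residuals $u_{k_l}-U_iu_{k_l}$ and $v_{k_l}-T_jv_{k_l}$ tend to $0$. By (3.6) and demiclosedness, every weak cluster point of $\{z_{k_l}\}$ lies in $\Gamma$. Hence $\limsup_l\langle\xi_{k_l},b\rangle\le0$ by (3.2). Lemma 2.5 applies to (3.7) with $a_k=(1-\rho)t_k$ and $\eta_k=\frac c2d_k^2$. It gives $s_k\to0$, so $z_k\to z^*$. □

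The next theorem shows that $\mathcal R$ cannot be enlarged. The idea is to run an expanding chain forwards and backwards in turn.

**Theorem 3.4.** *Fix $\tau_i,\theta_j<1$ and constant weights with $\lambda,\mu>0$ and $(\lambda,\mu)\notin\mathcal R$. For every sequence $\{t_k\}$ satisfying (iv), there are admissible data with $\Gamma=\{0\}$ and $f_1=f_2=0$, and a starting point, such that*

$$\limsup_k\|z_k\|^{1/k}>1 .$$

*If $H$ is finite-dimensional, all $U_i$ and $T_j$ can be chosen Lipschitzian.*

*Proof.* **Step 1.** An expanding periodic product.

Take a chain with $\|W\|>1$. After a small change, all its operators $K,K'$ have norm less than $1$. For $\kappa<1$ close to $1$, the positive operator $\Pi=(\kappa I)W^*(\kappa I)W$ has norm greater than $1$. It has the form

$$\Pi=D_{L-1}M\cdots D_0M,$$

where each $D_k\in\mathcal D(\lambda,\mu)$ has $\|K\|,\|K'\|<1$. Extend $\{D_k\}$ periodically.

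Choose a unit vector $\bar z_0$ with $\Lambda=\langle\Pi\bar z_0,\bar z_0\rangle>1$, taking an eigenvector if $\dim H<\infty$. Put $\bar z_{k+1}=D_kM\bar z_k$ and $(\bar u_k,\bar v_k)=M\bar z_k$. The spectral theorem and Jensen's inequality give $\|\bar z_{jL}\|\ge\Lambda^j$.

Fix $\sigma,\eta\in(0,1)$ such that $\sigma^L\Lambda>1$ and every $\sigma'D_k$ with $\sigma'\in[\sigma,1]$ belongs to $\mathcal D(\lambda,\mu)$ with $\|K\|,\|K'\|\le1-\eta$.

**Step 2.** Construction of the mappings.

Put $c_0=1$ and $c_{k+1}=(1-t_k)\sigma_kc_k$. Choose $\sigma_k\in[\sigma,1]$ successively so that the nonzero numbers $c_k\|\bar u_k\|$ are distinct, and likewise the nonzero numbers $c_k\|\bar v_k\|$. Each step excludes only finitely many values.

Let $K_k,K_k'$ be the operators belonging to $\sigma_kD_k$. Choose an operator-valued function $\mathbf K$ on $(0,\infty)$ with $\|\mathbf K\|\le1-\eta$ and $\mathbf K(c_k\|\bar u_k\|)=K_k$ whenever $\bar u_k\ne0$. Define

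$$Su=\mathbf K(\|u\|)u,\qquad S0=0,\qquad U_i=I-\frac{I-S}{1-\tau_i}.$$

Since $\|Su\|\le(1-\eta)\|u\|$, inequality (2.2) holds with $x^*=0$, and $\|u-U_iu\|\ge\eta\|u\|/(1-\tau_i)$. Thus $U_i$ is $\tau_i$-demicontractive, $F(U_i)=\{0\}$, and $I-U_i$ is demiclosed at the origin. Define the $T_j$ in the same way from the $K_k'$.

We have $\alpha^0I+\sum\alpha^iU_i=I-\frac\lambda2(I-S)$, and similarly in the second block. Hence (3.1), started at $\bar z_0$, produces $z_k=c_k\bar z_k$. Consequently

$$\|z_{jL}\|\ge(\sigma^L\Lambda)^j\prod_{k<jL}(1-t_k),$$

which grows exponentially because $t_k\to0$.

**Step 3.** Lipschitz continuity when $\dim H<\infty$.

Now $\bar u_{k+L}=\Lambda\bar u_k$. Put $\ell_k=\log(c_k\|\bar u_k\|)$ when $\bar u_k\neq0$. There are $\chi,C>0$, independent of the choice of the $\sigma_k$, such that $\ell_k-\ell_l\ge\chi(k-l)-C$ for $k>l$. So, for a fixed $J$, only the preceding $J$ indices can give values within distance $1$ of $\ell_{k+1}$. The same holds in the second block.

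Take $\delta\in(0,1)$ with $4J\delta<|\log\sigma|$. By avoiding at most $2J$ intervals of length $2\delta$ when choosing $\log\sigma_k$, we keep the $\ell_k$ pairwise $\delta$-separated in each block.

Interpolate $\mathbf K$ affinely in the logarithm of its argument, and extend it by constants beyond any extreme node. For $0<\|u\|\le\|u'\|$,

$$\|Su-Su'\|\le\|u-u'\|+\frac2\delta\|u\|\log\frac{\|u'\|}{\|u\|}\le\Big(1+\frac2\delta\Big)\|u-u'\|.$$

The case $u=0$ is immediate, and the $T_j$ are treated in the same way. □

We now take $H_1=H_2=H_3=\mathbb R$ and $AB\ne0$. Put

$$r=\lambda-1,\qquad s=\mu-1,\qquad b=\gamma B^2,\qquad m=1-\gamma(A^2+B^2).$$

Then

$$M=\begin{pmatrix}m+b&\gamma AB\\ \gamma AB&1-b\end{pmatrix},\qquad\det M=m,$$

and $\mathcal D(\lambda,\mu)$ consists of the matrices $\operatorname{diag}(d_1,d_2)$ with $d_1\in[-r,1]$ and $d_2\in[-s,1]$.

If $\lambda,\mu\ge2$ and one of them exceeds $2$, testing $M\operatorname{diag}(-r,-s)M$ on $\ker G$ shows that $(\lambda,\mu)\notin\mathcal R$. By symmetry, the case left to study is $\lambda>2>\mu$. Let

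$$D=\operatorname{diag}(-r,1),\qquad E=\operatorname{diag}(r,s),\qquad R=DM,\qquad W_n=D^{-1}R^{n+1}\quad(n\ge-1).$$

For $n\ge0$, the matrix $W_n=M(DM)^n$ is a symmetric chain with determinant $\delta_n=m(-rm)^n$. By the Cayley–Hamilton theorem, $X_n=\operatorname{tr}W_n$ and $Y_n=\operatorname{tr}(EW_n)$ both solve

$$Z_{n+1}=(1-rm-\lambda b)Z_n+rmZ_{n-1}. \tag{3.8}$$

Their initial values are

$$X_{-1}=1-1/r,\qquad X_0=1+m,\qquad Y_{-1}=s-1,\qquad Y_0=r(m+b)+s(1-b).$$

**Theorem 3.5.** *On the real line, let $\lambda>2$ and $1\le\mu<2$. Then $(\lambda,\mu)\in\mathcal R$ if and only if, for every $n\ge0$,*

$$|X_n|\le1+\delta_n\le2,\qquad|Y_n|\le1+rs\delta_n\le2,\qquad X_nY_n\le(1+r\delta_n)(1+s\delta_n). \tag{3.9}$$

*The first of these conditions is also necessary when $0<\mu<1$.*

*Proof.* A real $2\times2$ matrix $S$ has spectral radius at most $1$ exactly when $|\operatorname{tr}S|\le1+\det S\le2$. Applied to $W_n$, this proves the last assertion.

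Let $\mu\ge1$, so that $E$ is positive semidefinite. The matrix $W_nEW_n$ is positive semidefinite, with trace $X_nY_n-(r+s)\delta_n$ and determinant $rs\delta_n^2$. The first two conditions in (3.9) imply $rs\delta_n^2\le1$. Thus (3.9) is equivalent to

$$\|W_n\|\le1,\qquad\|E^{1/2}W_nE^{1/2}\|\le1,\qquad\|E^{1/2}W_n\|\le1 .$$

Suppose that $(\lambda,\mu)\in\mathcal R$. All matrices $W_n(-EW_n)^j$ are chains. The cases $j=0$ and $j=1$ give the first and third bounds. Moreover, the powers of the symmetric matrix $E^{1/2}W_nE^{1/2}$ are bounded, which gives the second.

Conversely, assume the three bounds. The vertices of $\mathcal D(\lambda,\mu)$ are $I$, $D$, $-E$ and $\operatorname{diag}(1,-s)$. The last lies between $I$ and $\operatorname{diag}(1,-1)$, which in turn lies between $-I$ and $-D$. The norm of a chain is convex and even in each factor $D_k$, so it suffices to consider $D_k\in\{I,D,E\}$.

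Split every factor $I$ or $E$ into two square roots. The chain becomes a product of matrices $SW_nS'$ with $S,S'\in\{I,E^{1/2}\}$, and each of these has norm at most $1$. □

Rescaling $A$, $B$ and $\gamma$ allows us to assume $A^2+B^2=1$. For $1<\gamma<2$, define

$$\gamma'=\frac\gamma{\gamma-1}>2,\qquad B_N=\frac{2\sqrt{\gamma-1}}\gamma\sin\frac\pi{2N}\quad(N\ge2).$$

**Theorem 3.6.** *On the real line, let $A^2+B^2=1$, $0<B<1$, $1<\gamma<2$ and $0<\mu\le\gamma$. Then $(\lambda,\mu)\notin\mathcal R$ for $\lambda>\gamma'$. Moreover, $(\gamma',\mu)\in\mathcal R$ if and only if $B=B_N$ for an odd integer $N\ge3$.*

*Proof.* Here $m=1-\gamma$. If $\lambda>\gamma'$, then $r|m|>1$ and $|\delta_n|\to\infty$, which proves the first assertion. From now on let $\lambda=\gamma'$. Then

$$rm=-1,\qquad\det R=1,\qquad\operatorname{tr}R=2-\gamma'b,\qquad X_{-1}=X_0=1+\delta_n=2-\gamma .$$

**Step 1.** If $(\gamma',\mu)\in\mathcal R$, then $B=B_N$ for some $N\ge2$.

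Theorem 3.5 gives $|X_n|\le X_0$. Since $X_1=(1-\gamma'b)X_0$, we have $0<\gamma'b\le2$. Write $\gamma'b=4\sin^2(\omega/2)$ with $0<\omega\le\pi/2$. Then $\operatorname{tr}R=2\cos\omega$, and (3.8) gives

$$X_n=X_0\,\frac{\cos((n+\frac12)\omega)}{\cos(\omega/2)}. \tag{3.10}$$

If $n\omega<\pi<(n+1)\omega$ for some $n$, then $|X_n|>X_0$. Hence $\omega=\pi/N$ for an integer $N\ge2$. This means $B=B_N$.

**Step 2.** If $B=B_N$ with $N=2j$, then $(\gamma',\mu)\notin\mathcal R$.

The eigenvalues of $R$ are $e^{\pm \mathrm i\omega}$ with $\omega=\pi/N$, so

$$R^n=\cos(n\omega)I+\sin(n\omega)\frac{R-(\cos\omega)I}{\sin\omega}. \tag{3.11}$$

Thus $R^{2j}=-I$, and the $(2,2)$ entry of $R^j$ is

$$y=\frac{1-b-\cos\omega}{\sin\omega}=\frac{2-\gamma}\gamma\tan\frac\pi{2N}>0 .$$

Consider the chain $W=W_{j-1}\operatorname{diag}(-r,1-\mu)W_{j-1}$. It satisfies

$$DW=R^j\operatorname{diag}(1,1-\mu)R^j,\qquad W_{22}=(DW)_{22}=-1-\mu y^2. \tag{3.12}$$

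Therefore $\|W\|>1$.

**Step 3.** If $B=B_N$ with $N\geq3$ odd, then $(\gamma',\mu)\in\mathcal R$.

By Remark 2.3(a), we may take $\mu=\gamma$. Then $s=1/r$, $X_0=1-s$ and $r-s=\gamma'(1-s)$. The initial values in (3.8) become $Y_{-1}=-X_0$ and $Y_0=-X_1$, so $Y_n=-X_{n+1}$ for all $n$. Conditions (3.9) reduce to

$$|X_n|\le X_0,\qquad X_nX_{n+1}\ge0\qquad(n\ge0).$$

In (3.10), the angles $(n+\frac12)\omega$ are consecutive odd multiples of $\pi/(2N)$. Each has distance at least $\pi/(2N)$ from $\pi\mathbb Z$, which gives the first inequality. Since $N$ is odd, every zero of the cosine is itself an odd multiple of $\pi/(2N)$. No zero therefore lies strictly between two consecutive angles, which gives the second. □

Recall that a structure on the real field is *o-minimal* if all its definable subsets of $\mathbb R$ are finite unions of points and intervals. The semialgebraic sets form such a structure [4], and so do the sets definable with the exponential function [17].

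**Corollary 3.7.** *Fix $p=q=1$, $1<\gamma<2$ and $0<\mu<\gamma$. Let $\mathcal C$ be the set of $(B,\lambda)\in(0,1)\times(0,\infty)$ for which Algorithm 3.1 on the real line, with $A=\sqrt{1-B^2}$, is universally convergent.*

(a) *We have*
$$\{B:\ (B,\lambda)\in\mathcal C\text{ for all }\lambda\in(0,\gamma')\}=\{B_3,B_5,B_7,\dots\}.$$
*In particular, $\mathcal C$ is not definable in any o-minimal structure on the real field.*

(b) *There is $c=c(\gamma,\mu)>0$ such that, for $0<\varepsilon<1$ and $2\le N\le c\varepsilon^{-1/3}$, the point $(B_N,\gamma'-\varepsilon)$ lies in $\mathcal C$ if and only if $N$ is odd.*

*Proof.* (a) Let $B=B_N$ with $N$ odd. Then $(\gamma',\gamma)\in\mathcal R$, so $(\lambda,\mu)\in\operatorname{int}\mathcal R$ for all $\lambda<\gamma'$, and Theorem 3.3 applies.

For any other $B$, we have $(\gamma',\mu)\notin\mathcal R$. As $\mathcal R$ is closed, Theorem 3.4 applies for some $\lambda<\gamma'$. This proves the equality. The displayed set is definable from $\mathcal C$, is infinite, and contains no interval.

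(b) It remains to treat even $N$. At $B=B_N$ and $\lambda=\gamma'$, the diagonal entries of $R-(\cos\omega)I$ are $\pm(\gamma'/2-1)b$, and the other entries are $-r\gamma AB$ and $\gamma AB$. All are $O(\omega)$. By (3.11), $\|R^n\|$ is bounded uniformly in $n$ and $N$.

Replacing $\gamma'$ by $\gamma'-\varepsilon$ changes $R$ by at most $\varepsilon$ in norm. Expanding the product in (3.12), we see that $W_{22}$ changes by at most $C((1+C\varepsilon)^N-1)$, which is $O(N\varepsilon)$ when $N\varepsilon\le1$. On the other hand, $\mu y^2$ is at least a positive constant times $N^{-2}$. Thus $\|W\|>1$ persists when $N^3\varepsilon$ is small enough, and Theorem 3.4 applies. □

In higher dimensions there is also a computational obstruction. The reduction below uses a quadratic inequality on cliques in the spirit of Motzkin and Straus [10].

**Theorem 3.8.** *Let $\gamma=1$. From a graph on $n$ vertices and an integer $2\le h\le n$, one can compute in polynomial time a rational $\lambda$ and rational matrices $A,B$ with $\|A\|,\|B\|<1$ such that:*

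- *$(\lambda,1)\notin\mathcal R$ if the graph has a clique of size $h$;*
- *$(\lambda,1)\in\operatorname{int}\mathcal R$ otherwise.*

*Consequently, deciding universal convergence of Algorithm 3.1 is coNP-hard, even for $p=q=1$ and $\gamma=\mu=1$.*

*Proof.* In this proof, the constants in $O(\cdot)$ are bounded by fixed polynomials in $n$. They do not depend on the parameters $\delta,\sigma,L,\varepsilon$ used below. Put $P=200n^4$. We take $1/\delta$, $1/\sigma$, $L/P$ and $1/\varepsilon$ to be fixed powers of $n$, chosen sufficiently large in this order.

**Step 1.** A linear recurrence attached to the graph.

Put $n_i=3n^3+2ni^2+i$ for $1\le i\le n$. The sum $n_i+n_j$ determines $i+j$ and $i^2+j^2$, hence $\{i,j\}$. Every such sum exceeds every difference of two of the $n_i$. Let $\mathcal L$ consist of the numbers $2n_i$, the positive differences $n_i-n_j$, and the sums $n_i+n_j$ over the edges $ij$.

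Let $w_1,\dots,w_n$ be the columns of the positive square root of the matrix with diagonal entries $1$ and other entries $1/2$. Write the points of $H_1=H_2=\mathbb R^n\times\mathbb R^{\mathcal L}$ as $x=(\sum\xi_iw_i,(\zeta_l))$.

With $\vartheta=2\pi/P$, let $S$ be the operator multiplying $\xi_i$ by $\cos(2n_i\vartheta)$ and $\zeta_l$ by $\cos(l\vartheta)$. The basis has condition number $\sqrt{n+1}$, and these angles lie in $[\vartheta,1/(2n)]$. Hence $\|I-S\|\le1/2$ and $\|(I-S)^{-1}\|=O(1)$.

Put $\eta=1/(8n)$ and

$$\Psi(x)=(2h-3)\sum_i\xi_i^2-4\sum_{\text{edges }ij}\zeta_{n_i+n_j}^2+2\eta\Big(\sum_i\xi_i^2+\sum_l\zeta_l^2\Big).$$

For a sequence $\{x_k\}$, write $\varrho_k=x_{k+1}+x_{k-1}-2Sx_k$. The solutions of $\varrho_k\equiv0$ have coordinates $\operatorname{Re}(a_i\omega^{2n_ik})$ and $\operatorname{Re}(b_l\omega^{lk})$, where $\omega=e^{\mathrm i\vartheta}$ and $a_i,b_l\in\mathbb C$. They are $P$-periodic. With $\mathcal E=\sum|a_i|^2+\sum|b_l|^2$, they satisfy

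$$2\|x_k\|^2=\mathcal E+\operatorname{Re}\Big[\sum_{i\le j}a_ia_j\omega^{2(n_i+n_j)k}+\sum_{i>j}a_i\bar a_j\omega^{2(n_i-n_j)k}+\sum_{l\in\mathcal L}b_l^2\omega^{2lk}\Big] \tag{3.13}$$

and

$$\frac1P\sum_{k=1}^P\Psi(x_k)=\Big(h-\frac32\Big)\sum_i|a_i|^2-2\sum_{\text{edges }ij}|b_{n_i+n_j}|^2+\eta\mathcal E. \tag{3.14}$$

**Step 2.** We prove two claims.

(Y) If there is a clique of size $h$, some solution of $\varrho_k\equiv0$ has $\|x_k\|^2\equiv1/2$ and $\sum_{k=1}^P\Psi(x_k)\le-P\eta$.

(N) If there is none, then $\sum_{k=1}^P\Psi(x_k)\ge P\eta/2$ whenever
$$\|\varrho_k\|\le\delta,\qquad\big|\|x_k\|^2+\|x_{k-1}\|^2-1\big|\le\delta\qquad(1\le k\le P).$$

For (Y), take $a_i=1$ on the clique and $a_i=0$ elsewhere. Choose the $b_l$ so that the bracket in (3.13) vanishes. Then $\mathcal E=h+h^2\le2nh$, and (3.14) equals $-h/2+\eta\mathcal E\le-\eta\mathcal E$. Now rescale to $\mathcal E=1$.

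For (N), let $\{\bar x_k\}$ be the exact solution with the same $x_0,x_1$. Diagonalizing $S$ and using $|\sin kt|\le k|\sin t|$, we get $x_k-\bar x_k=O(\delta)$ for $0\le k\le P$. Hence $\|\bar x_k\|^2+\|\bar x_{k-1}\|^2=1+O(\delta)$ over a full period.

Take Fourier coefficients of this relation. The nonzero frequencies $t$ in (3.13) lie in $(0,\pi/2)$, where $|1+e^{-\mathrm it}|\ge1$. We obtain $\mathcal E=1+O(\delta)$ and, for $i\ne j$,

$$a_ia_j=O(\delta)\ \text{ on non-edges},\qquad a_ia_j+b_{n_i+n_j}^2=O(\delta)\ \text{ on edges}.$$

Discard the vertices with $|a_i|$ below a suitable threshold of size $O(\sqrt\delta)$. The remaining vertices form a clique, of size at most $h-1$. The Cauchy–Schwarz inequality gives

$$2\sum_{\text{edges }ij}|b_{n_i+n_j}|^2\le(h-2)\sum_i|a_i|^2+O(\sqrt\delta).$$

Now (N) follows from (3.14) and the choice of $\delta$.

**Step 3.** Construction of $A$, $B$ and $\lambda$.

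Let $Q$ denote the following quadratic form, and also its symmetric matrix:

$$Q(x,y)=2\|x-Sy\|^2+2\|y-Sx\|^2+\frac\sigma2\big(\Psi(x)+\Psi(y)\big).$$

It commutes with the swap $J(x,y)=(y,x)$. Since $Q(x,\pm x)=4\|(I\mp S)x\|^2+\sigma\Psi(x)$, it is positive definite by the choice of $\sigma$.

The matrix $M_0=J(I-\frac\varepsilon2Q)$ is therefore symmetric, with $\|M_0\|<1$. Both its diagonal blocks equal $\varepsilon(S+S^*)\succeq\varepsilon I$. Compute a rational approximation $G=(A,-B)$ of $(I-M_0)^{1/2}$ such that

$$M=I-G^*G=M_0+O(\varepsilon^2).$$

Only inverse polynomial accuracy is needed, so this takes polynomial time. The diagonal blocks of $M$ are $I-A^*A$ and $I-B^*B$, and they are positive definite. Thus $\|A\|,\|B\|<1$. Define $\lambda<\lambda'$ by

$$1-2/\lambda=\varepsilon,\qquad1-2/\lambda'=\varepsilon+\varepsilon^2 .$$

Consider $z_{k+1}=D_kMz_k$ for $0\le k\le L$, where $\|z_0\|=1$ and $D_k\in\mathcal D(\lambda',3/2)$. Write $z_k=(x_k,y_k)$ and $Mz_k=(u_k,v_k)$. Since $\|D_k\|\le1+3\varepsilon$, all $z_k$ are $O(1)$. We have $\|Mz_k\|^2=\|z_k\|^2-\varepsilon Q(z_k)+O(\varepsilon^2)$. Applying Definition 2.2 in each block gives

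$$\|z_{k+1}\|^2-\|z_k\|^2\le\varepsilon\big(\|x_{k+1}-u_k\|^2-Q(z_k)\big)-\tfrac13\|y_{k+1}-v_k\|^2+O(\varepsilon^2). \tag{3.15}$$

This is an equality, up to $O(\varepsilon^2)$, if $D_k\in\mathcal D(\lambda,1)$ has $K$ orthogonal and $K'=I$.

By the parallelogram law,

$$\|x_{k+1}-x_{k-1}\|^2+\|\varrho_k\|^2=2\|x_{k+1}-Sx_k\|^2+2\|x_{k-1}-Sx_k\|^2 .$$

Hence every sequence with $x_k=O(1)$ satisfies

$$\sum_{k=1}^L\big(\|x_{k+1}-x_{k-1}\|^2-Q(x_k,x_{k-1})\big)=-\sum_{k=1}^L\big(\|\varrho_k\|^2+\sigma\Psi(x_k)\big)+O(1). \tag{3.16}$$

**Step 4.** A clique of size $h$ implies $(\lambda,1)\notin\mathcal R$.

Take $\{\bar x_k\}$ from (Y), and start at $z_0=(\bar x_0,\bar x_{-1})$. Let $D_k\in\mathcal D(\lambda,1)$ have $K'=I$ and an orthogonal $K$ mapping $\bar x_{k-1}$ to $\bar x_{k+1}$. Then $D_kM=\operatorname{diag}(K,I)J+O(\varepsilon)$, so $z_k=(\bar x_k,\bar x_{k-1})+O(\varepsilon L)$. The equality case of (3.15), together with (3.16), gives

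$$\|Mz_{L+1}\|^2-1\ge\varepsilon\big(\sigma\eta L-O(1+\varepsilon L^2)\big)>0 .$$

So some chain has norm greater than $1$.

**Step 5.** If there is no such clique, then $(\lambda',3/2)\in\mathcal R$.

Suppose that a sequence as in Step 3 has $\|z_{L+1}\|>1$. Summing (3.15) over initial and final segments gives

$$\|z_k\|^2=1+O(\varepsilon L),\qquad\|y_{k+1}-v_k\|^2=O(\varepsilon L).$$

Since $M=J+O(\varepsilon)$, both $y_k$ and $u_k$ equal $x_{k-1}+O(\sqrt{\varepsilon L})$ for $k\ge1$. Summing (3.15) once more and using (3.16), we obtain

$$\sum_{k=1}^L\big(\|\varrho_k\|^2+\sigma\Psi(x_k)\big)\le O\big(1+L\sqrt{\varepsilon L}\big).$$

We also have $\big|\|x_k\|^2+\|x_{k-1}\|^2-1\big|\le\delta$.

Divide the sum into blocks of $P$ terms. A block on which all $\|\varrho_k\|\le\delta$ contributes at least $\sigma P\eta/2$, by (N). Any other block contributes at least $\delta^2-O(\sigma)\ge\sigma P\eta/2$. The sum is therefore at least $\sigma\eta L/2$, contradicting the choice of $L$ and $\varepsilon$.

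Thus every product of $L+1$ factors $D_kM$ has norm at most $1$, and the chains are uniformly bounded. By Remark 2.3(c), $(\lambda',3/2)\in\mathcal R$, so $(\lambda,1)\in\operatorname{int}\mathcal R$. The last assertion follows from Theorems 3.3 and 3.4 and the NP-completeness of the clique problem. □

*Remark 3.9.* For a constant stepsize, these results compare with [16, Theorem 3.3] as follows.

(a) The conditions on $\alpha^0$ and $\beta^0$ are replaced by $(\lambda,\mu)\in\operatorname{int}\mathcal R$. By Theorem 3.4, any further improvement for constant weights can only add boundary points. The bound $1/\sqrt2$ on the contraction constants is not needed.

(b) The gain is unbounded, since $\gamma'\to\infty$ as $\gamma\downarrow1$ in Theorem 3.6.

(c) All instances in Corollary 3.7 and Theorem 3.8 satisfy the stepsize condition of [16].

(d) Linear test mappings, such as those in [16], do not produce the exponential growth between the resonant values. Indeed, for $B\le B_2$, the inequalities $|\operatorname{tr}(D'M)|\le1+\det(D'M)\le2$ hold at the four vertices $D'$ of $\mathcal D(\gamma',\gamma)$. The trace and determinant are affine in each diagonal entry of $D'$. Hence $D'M$ has spectral radius at most $1$ for every $D'\in\mathcal D(\gamma',\gamma)$.

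## 4. Numerical examples

We illustrate the results with two computations on the real line.

**Example 4.1.** In [16, Example 4.1], the data are $A=B=-1$, $\gamma=1/2$, $p=q=3$, $\tau_i=\frac{2i-1}{2i+1}$, $\theta_j=\frac j{j+1}$ and $\beta^1=\beta^2=\beta^3=\frac1{24}$. Let $\alpha^1=\alpha^2=\alpha^3>0$. The theorem of [16] requires $\alpha^0>5/7$, whereas the exact threshold is $7/20$.

*Solution.* Here $M$ is the orthogonal projection onto the diagonal, and $M\operatorname{diag}(d_1,d_2)M=\frac{d_1+d_2}2M$. Hence $\mathcal R=\{\lambda+\mu\le4\}$. By (1.2), $\mu=3/4$ and $\lambda=5(1-\alpha^0)$. The algorithm is therefore universally convergent for $\alpha^0>7/20$, and can have unbounded iterates for $\alpha^0<7/20$.

**Example 4.2.** Let $A^2+B^2=1$, $B>0$, $\gamma=4/3$, $\mu=1$ and $\lambda=3.97$. This value of $\lambda$ corresponds to applying a $\frac{197}{397}$-demicontractive mapping with no averaging at all. Universal convergence is not monotone in $B$.

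*Solution.* We have $\gamma'=4$ and $B_N^2=\frac34\sin^2\frac\pi{2N}$. Recurrence (3.8) reads

$$X_{n+1}=(1.99-3.97b)X_n-0.99X_{n-1},\qquad X_{-1}=\tfrac{197}{297},\quad X_0=\tfrac23,$$

where $b=\frac43B^2$. Also $\delta_n=-0.99^n/3$. Table 1 lists the outcomes, with values rounded to four decimals.

Table 1: Dependence of universal convergence on $B$.

| $B^2$ | Reason | Universally convergent |
|---|---|---|
| $0.25$ | $\lvert X_2\rvert=0.8015>0.6733=1+\delta_2$ | no |
| $B_3^2=0.1875$ | Corollary 3.7(a) | yes |
| $0.15$ | $\lvert X_3\rvert=0.7274>0.6766=1+\delta_3$ | no |
| $0.09$ | $\lvert X_4\rvert=0.6928>0.6798=1+\delta_4$ | no |
| $B_5^2\approx0.0716$ | Corollary 3.7(a) | yes |

## 5. Conclusion

For constant weights and a constant stepsize with $\gamma\|G\|^2<2$, the set $\mathcal R$ describes, up to its boundary, when the viscosity algorithm for the MSECFP (1.1) converges for all admissible data. This region can be much larger than the classical one. However, the exact condition has no semialgebraic or o-minimal description even on the real line, and it is coNP-hard to decide for matrices. We have not settled convergence on the boundary of $\mathcal R$ or treated varying stepsizes, and the explicit characterization (3.9) is proved only for $\mu\ge1$.
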